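# A Space–Distortion Trade-off for One-Pass Embedding from Edit to Hamming Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Edit distance counts the insertions, deletions and bit flips that separate two binary strings, while Hamming distance counts only flips. Chakraborty, Goldenberg and Koucký gave a randomized embedding of the former into the latter that reads an $n$-bit string once, uses $O(\log n)$ bits of memory and writes $3n$ bits. With constant probability it sends edit distance $k$ to Hamming distance between $k/2$ and $O(k^2)$.

We show that the quadratic bound is not optimal in this model. For large $n$ and $\log n\le S\le n$, we give a non-uniform one-pass embedding with $O(S)$ bits of memory, an $O(\log n)$-bit seed and $3n$ output bits. The resulting Hamming distance is always at least $k/2$, and with probability $0.99$ it is at most
$$S^{o(1)}\left(k^{3/2}+k^2/S^{1/4}\right).$$

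In logarithmic space the gain is polylogarithmic: the bound is $k^2/(\log n)^{1/4-o(1)}$ for $k\ge\sqrt{\log n}$. A variant that gives up injectivity also keeps the $O(k^2)$ bound for every $k$. A uniform log-space variant, with a longer seed and $O(n)$ output bits, gains a smaller power of $\log n$.

## 1 Introduction

For binary strings $x,y$, let $\Delta_e(x,y)$ be their *edit distance*, the least number of insertions, deletions and bit flips that turn one into the other. For strings of equal length, let $\Delta_H(x,y)$ be their *Hamming distance*. A randomized embedding maps each string separately, using a shared random seed, so that the Hamming distance of the images reflects the edit distance of the inputs. It makes the sketching and streaming tools for Hamming distance available for edit distance.

For these uses the embedding should itself be a streaming algorithm. The main theorem of Chakraborty, Goldenberg and Koucký [CGK15] provides one. Their map $f:\{0,1\}^n\times\{0,1\}^{O(\log n)}\to\{0,1\}^{3n}$ is computable in one pass in non-uniform log-space. If $\Delta_e(x,y)=k$, then with probability at least $2/3$,
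$$k/2\le\Delta_H(f(x,r),f(y,r))\le O(k^2).$$
The square is the time that a simple random walk needs to bring two reading pointers back together. They ask whether some other oblivious synchronization mechanism performs better. We construct such a mechanism within the same resource bounds.

### 1.1 Our Main Result

A *one-pass* algorithm reads its input once from left to right and writes its output from left to right on a write-only tape. A *non-uniform* algorithm with space $O(S)$ may consult a read-only table of size $n^{O(1)}2^{O(S)}$ that does not depend on the input. For $S=\log n$ this is the model of [CGK15, Theorem 1.1].

**Theorem 1.1.** *Let $n$ be sufficiently large and let $\log n\le S\le n$. There are $\lambda=2^{O(\sqrt{\log S\log\log S})}$ and $f:\{0,1\}^n\times\{0,1\}^{O(\log n)}\to\{0,1\}^{3n}$ such that all $x,y\in\{0,1\}^n$, with $k=\Delta_e(x,y)$, satisfy*
$$\frac k2\;\le\;\Delta_H(f(x,r),f(y,r))\;\le\;\lambda\left(k^{3/2}+\frac{k^2}{S^{1/4}}\right).$$
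*The first inequality holds for every seed $r$, and the second with probability at least $0.99$. Both $f(\cdot,r)$ and its inverse are computable in one pass in non-uniform space $O(S)$.*

For $S=\log n$ the upper bound is $o(k^2)$ whenever $k\ge\log^\epsilon n$, for any fixed $\epsilon>0$. It is $k^2/(\log n)^{1/4-o(1)}$ once $k\ge\sqrt{\log n}$. With space $S=k^2$, when this lies in the allowed range, it is $k^{3/2+o(1)}$.

For very small $k$, the factor $\lambda$ makes Theorem 1.1 weaker than the quadratic bound. The next theorem removes this defect at the price of injectivity. With $S=\log n$ it contains the statement of [CGK15, Theorem 1.1].

**Theorem 1.2.** *For $n,S,\lambda$ as above, there is a map with the same seed length, output length and one-pass space bound, not necessarily injective, with the following property. For all $x,y\in\{0,1\}^n$ at edit distance $k$, with probability at least $2/3$ the Hamming distance of the images lies between $k/2$ and*
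$$O\left(\min\left\{k^2,\ \lambda^8\left(k^{3/2}+k^2/S^{1/4}\right)\right\}\right).$$

There is also a uniform version.

**Theorem 1.3.** *There are a constant $c>0$ and a uniform one-pass log-space algorithm, with random access to an $O(\log^2 n)$-bit seed, that maps $\{0,1\}^n$ to $\{0,1\}^{O(n)}$ as follows. For large $n$ and inputs at edit distance $k$, the Hamming distance of the images is always at least $k/2$. With probability at least $2/3$ it is at most $(\log n)^{o(1)}\left(k^{3/2}+k^2/\log^c n\right)$.*

These results are asymptotic, and the constants are large. We do not obtain a bound $k^{2-\Omega(1)}$ for all $k$ in logarithmic space.

The embedding holds a window of about $J^2$ input bits, where $J=\Theta(\sqrt S)$. In each round it writes a low-distortion encoding of part of the window. It then advances by a random amount that depends on the whole window.

By the triangle inequality it suffices to study a single edit. After the edit, two pointers run over the same string at some offset. We design the advance so that the offset is a martingale that rarely jumps over zero. A round whose two windows are at edit distance $d>0$ then adds roughly $d^2+J$ to its variance. This is at least $d\sqrt J$, whereas the walk of [CGK15] gains only constant variance per mismatch.

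### 1.2 Related Works

The closest work is [CGK15]. Its random walk underlies the sketches and streaming algorithms of [BZ16, JNW21, KPS21], and Kociumaka and Saha [KS20] gave a sublinear-time version with larger distortion. Bhattacharya and Koucký [BK23] replaced the walk by a decomposition into grammars of size $\widetilde O(k)$, for a given bound $k$. The embedding they derive again has a quadratic bound. We know of no published improvement of the quadratic bound for one-pass log-space embeddings.

Much more is known when space is unrestricted. Ostrovsky and Rabani [OR07] embed edit distance into $\ell_1$ with distortion $2^{O(\sqrt{\log n\log\log n})}$, and a recent preprint [Ope26] matches this up to the constant in the exponent. Jowhari's embedding [Jow12] expands distances by only $O(\log n\log^*n)$. However, it is built on edit distance with block moves, which can be far smaller than edit distance.

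Charikar, Geri, Kim and Kuszmaul [CGKK18] cut a string at hash-defined positions and apply [OR07] to the pieces. This gives distortion $2^{O(\sqrt{\log K\log\log K})}$, provided that a bound $K$ on the distance is known and the strings have no long substrings with a short period. We also apply [OR07] to short pieces, but need neither assumption.

Several other ingredients are borrowed. Summing over shifted copies of a substring is the central device of [OR07]. Random parities as distance-sensitive hashes come from [KOR98]. Hashing non-periodic substrings while treating periodic ones through their least rotation is standard; see for example [KK19]. The reduction of randomness follows [CGK15]. The new part is the synchronization mechanism and its analysis.

### 1.3 Applications of the Main Result

The $k$ versus $O(k^2)$ gap sketch of [CGK15] improves in the same way.

**Corollary 1.4.** *Let $n,S,\lambda$ be as in Theorem 1.1, let $k\ge1$, and put $\beta=\lambda(k^{3/2}+k^2/S^{1/4})$. With shared randomness, sketches of $O(1)$ bits distinguish $\Delta_e(x,y)\le k$ from $\Delta_e(x,y)\ge4\beta$ with probability at least $2/3$. They are computable in one pass in non-uniform space $O(S)$.*

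*Proof.* We may assume $\beta\ge2$. With probability $0.99$, the Hamming distance $h$ of the images is at most $\beta$ in the first case and at least $2\beta$ in the second. Sample the output positions at rate $1/(2\beta)$ and take their parity. The two parities differ with probability $(1-(1-1/\beta)^h)/2$, so a constant number of parities separates the cases. □

## 2 Preliminaries

Logarithms are binary and positions start at $0$. We write $X[a,b)$ for the substring at positions $a,\dots,b-1$. We use two standard facts without further mention:

- If $|u|=|v|$, then $\Delta_e(u[a,b),v[a,b))\le\Delta_e(u,v)$.
- Two substrings of one string that have equal length and start at $a$ and $b$ are at edit distance at most $2|a-b|$.

**Proposition 2.1** ([OR07]). *There is a map from $\{0,1\}^m$ into $\ell_1$ whose induced metric $\rho$ satisfies*
$$\Delta_e\le\rho\le2^{O(\sqrt{\log m\log\log m})}\Delta_e.$$
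*There is also a randomized map, computable in time $\mathrm{poly}(m,\log(1/\eta))$, that satisfies these inequalities for each fixed pair with probability at least $1-\eta$.*

The second statement is needed only for Theorem 1.3.

Throughout, $J$ is a power of two that exceeds a sufficiently large constant, and
$$\ell=\log J,\qquad L=J^2,\qquad W=2L,\qquad M=L+L/2^{10}.$$
Fix $D=2^{O(\sqrt{\ell\log\ell})}$, with $D\ge2^{11}$, that bounds the distortion in Proposition 2.1 for all $m\le W$.

**Proposition 2.2.** *For $m\le W$ and $s>0$ there is a random function $\xi:\{0,1\}^m\to\{0,1\}$, called a* hash bit of scale $s$, *such that each $\xi(u)$ is unbiased and*
$$\Pr[\xi(u)\ne\xi(v)]=\tfrac12\left(1-e^{-\rho(u,v)/s}\right)\le\frac{D\,\Delta_e(u,v)}{2s}.$$
*In particular, $\mathrm{Cov}(\xi(u),\xi(v))=\frac14e^{-\rho(u,v)/s}$.*

*Proof.* A finite $\ell_1$ metric is a nonnegative combination of cut metrics. Select the cuts independently, a cut of weight $w$ with probability $(1-e^{-w/s})/2$. Let $\xi$ be the parity of their indicators and of one uniform bit. □

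A position $j$ of a sequence $X$ is a *break* if $X[j,j+3J)$ has no period at most $J$. Otherwise let $p(j)\le J$ be the least period of this word. Call $j$ an *anchor* if it is a break, or if $X[j,j+p(j))$ is lexicographically least among its rotations.

**Observation 2.3.** *In an infinite sequence $X$:*

1. *Any $J$ consecutive positions contain an anchor.*
2. *If $a<b\le a+J$ are anchors and $[a,a+W]$ contains no break, then $X[a,a+W)=X[b,b+W)$.*

*Proof.* Suppose that $j,j'$ are not breaks and $|j-j'|\le J$. Their words overlap in at least $p(j)+p(j')$ symbols. By the theorem of Fine and Wilf [FW65], the overlap has period $\gcd(p(j),p(j'))$. Hence so do both words, and $p(j)=p(j')$.

If $j$ is not an anchor, let $j'\in(j,j+p(j))$ be the start of the least rotation. Then $j'$ is a break or has the same least period as $j$, so it is an anchor. This proves Item 1.

In Item 2, $p(\cdot)$ has a constant value $p$ on $[a,a+W]$, so $X[a,a+W+3J)$ has period $p$. The $p$ rotations of a least period are distinct, and both $a$ and $b$ start the least one. Thus $p$ divides $b-a$. □

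Let $a\le j\le b$ be the anchors nearest to $j$ on each side. For $\omega\in[0,1)$ define
$$\mathrm{round}_\omega(X,j)=\begin{cases}b&\text{if }\omega(b-a)<j-a,\\ a&\text{otherwise.}\end{cases}$$
This is nondecreasing in $j$, and its mean over uniform $\omega$ is $j$. It moves $j$ by less than $J$. For fixed $\omega$, the displacement depends only on $X[j-J,j+4J)$.

## 3 The Basic Embedding

In this section randomness is unrestricted. The embedding uses a code and a sequence of step functions. The code is provided by the following lemma, which is proved at the end of the section.

**Lemma 3.1.** *There is a random map $C$ from $\{0,1\}^M$ to binary strings of a fixed length at most $2.975M$ such that all $u,v$ satisfy:*

1. *$\Delta_H(C(u),C(v))\ge\Delta_e(u,v)/2$ for every outcome of $C$.*
2. *$\mathbb E\,\Delta_H(C(u),C(v))=O(D\ell^2)\,\Delta_e(u,v)$.*

A *step function* on windows $u\in\{0,1\}^W$ has the form
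$$\sigma(u)=\mathrm{round}_\omega\big(u,\;L+U+\varphi(u)\big).$$
Here $\omega$ is uniform in $[0,1)$, $U$ is a uniform integer in $[0,L/2^{12})$, and $\varphi$ is a random function called the *move*. These three are independent. The move has one of the following types.

- **Smooth move**, with probability $1/2$. Choose $R$ uniformly among the powers of two in $[1,L/2^{12}]$, and choose a hash bit $\xi$ of scale $DR$. Put
$$\varphi(u)=\sum_{j=0}^{R-1}\xi\big(u[j,\,j+W-R+1)\big).$$

- **Landmark move of height $h$**, with probability $1/(\ell h)$ for each power of two $4\le h\le J$. Among the words of length $4J$ with no period at most $J$, mark each with probability $1/J$, pairwise independently. A *landmark* is a position where a marked word starts. Choose uniform integers $\tau\in[L/4,7L/4)$ and $\theta\in[0,h)$. Let $g(u)$ be the distance from $\tau$ to the landmarks of $u$, capped at $L/8$. Let $\varphi(u)$ be the distance from $g(u)+\theta$ to the nearest multiple of $h$.

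- **Jump**, with probability $q=2^{-16}/(\ell J)$. Let $\varphi$ be a pairwise independent uniform hash function into $\{0,\dots,J-1\}$.

- **No move**, with the remaining probability. Put $\varphi=0$.

In all cases $0\le\varphi\le L/2^{12}$, so $L-J\le\sigma(u)\le M$.

> **Algorithm 1** Basic embedding $F$
>
> **Input:** $x\in\{0,1\}^n$, a code $C$, and step functions $\sigma_0,\dots,\sigma_{N-1}$, all drawn independently, where $N=\lceil n/(L-J)\rceil$.
>
> Let $X=x000\cdots$ and $i=0$. For $t=0,\dots,N-1$:
> 1. Set $u=X[i,i+W)$ and $s=\sigma_t(u)$.
> 2. Output $C(u[0,M))$, followed by $1^{s-L+J}0^{M-s}$.
> 3. Set $i=i+s$.

**Theorem 3.2.** *Let $n\ge1000L$, let $x,y\in\{0,1\}^n$, and put $k=\Delta_e(x,y)$.*

1. *The output has a fixed length of at most $2.99n$, and $x$ can be decoded from it round by round.*
2. *Always $\Delta_H(F(x),F(y))\ge k/2$.*
3. *With probability at least $0.999$, $\Delta_H(F(x),F(y))=O\big(D^2\ell^5(k^{3/2}+k^2/\sqrt J)\big)$.*

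For the first property, each round writes the same number of bits, at most $2.98L$. These bits determine $s$ and $u[0,M)$, and therefore the $s$ input symbols that the round consumes.

For the second property, let $s_t,s'_t$ be the steps taken on $x$ and $y$. Let $k_t$ be the edit distance between the two strings encoded in round $t$. This round contributes at least $k_t/2+|s_t-s'_t|$ to the Hamming distance. The two pieces it consumes are at edit distance at most $k_t+|s_t-s'_t|$. The final pointers $i,i'\ge n$ differ by at most $\sum_t|s_t-s'_t|$. With $Y=y000\cdots$ we get
$$k\le\Delta_e\big(X[0,i),Y[0,i)\big)\le\sum_t\big(k_t+2|s_t-s'_t|\big)\le2\Delta_H(F(x),F(y)).$$

The third property follows from our main technical lemma. Algorithm 1 can be run on any infinite sequence. A *stopping time* is a time $T$ such that the event $T>t$ is determined by $\sigma_0,\dots,\sigma_{t-1}$.

**Lemma 3.3.** *Run the same step functions on two infinite sequences that differ by one edit. Let $d_t$ be the edit distance between their windows in round $t$. For every $H\ge1$ there is a stopping time $T$ with*
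$$\Pr[T<N]=O(\ell/H),\qquad \mathbb E\sum_{t<\min(T,N)}d_t=O\big(D\ell^2(\sqrt H+H/\sqrt J)\big).$$

We also need that similar windows produce similar steps.

**Claim 3.4.** *For all $u,v\in\{0,1\}^W$, $\mathbb E|\sigma(u)-\sigma(v)|=O(\Delta_e(u,v))$.*

*Proof.* Let $d=\Delta_e(u,v)\ge1$. Smooth moves contribute at most $R\cdot Dd/(2DR)=d/2$ to $\mathbb E|\varphi(u)-\varphi(v)|$. Landmark moves contribute at most $\sum_h h/(\ell h)\le1$, and jumps at most $qJ\le1$.

Put $j=L+U+\varphi(u)$ and $j'=L+U+\varphi(v)$. Since rounding is monotone and preserves the mean,
$$\mathbb E_\omega|\mathrm{round}_\omega(v,j)-\mathrm{round}_\omega(v,j')|=|j-j'|.$$

It remains to compare $\mathrm{round}_\omega(u,j)$ with $\mathrm{round}_\omega(v,j)$. They differ by less than $2J$, so we may assume $d<J$. Fix an optimal alignment of $u$ and $v$. Except with probability $O(dJ/L)$ over $U$, no edit falls in $u[j-J,j+4J)$. This substring then occurs in $v$ with a shift $z$, where $|z|\le d$, and
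$$\mathrm{round}_\omega(u,j)=\mathrm{round}_\omega(v,j+z)-z.$$
The expected difference is therefore at most $2d+O(dJ^2/L)=O(d)$. □

*Proof of Property 3.* Assume $k\ge1$, and connect $X$ to $Y$ by $k$ single edits. Apply Lemma 3.3 to each consecutive pair, with $H$ a large constant times $\ell k$. With probability at least $0.9995$, none of the $k$ stopping times is below $N$.

Consider one pair and condition on $\sigma_0,\dots,\sigma_{t-1}$. By Lemma 3.1 and Claim 3.4, round $t$ contributes $O(D\ell^2d_t)$ to its Hamming distance in expectation. Summed over all pairs and all rounds before their stopping times, the expected contribution is
$$O\big(kD^2\ell^4(\sqrt H+H/\sqrt J)\big)=O\big(D^2\ell^5(k^{3/2}+k^2/\sqrt J)\big).$$
Markov's inequality and the triangle inequality finish the proof. □

To prove Lemma 3.3 we isolate what happens after the edit.

**The Chase.** Two pointers start at anchors $a_0,b_0$ of one infinite sequence $Z$. In round $t$ they see the windows $u=Z[a_t,a_t+W)$ and $v=Z[b_t,b_t+W)$, and advance by $\sigma_t(u)$ and $\sigma_t(v)$. Thus they always stand on anchors. Put
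$$\delta_t=b_t-a_t,\qquad d_t=\Delta_e(u,v),\qquad \delta_t^*=\delta_t+\varphi(v)-\varphi(u).$$
Here $\delta_t$ is the *offset*, and $\delta^*_t$ is the offset after the move but before rounding. A round is *active* if $d_t>0$. Offset zero is absorbing.

**Lemma 3.5.** *In the chase, let $H\ge1$ and let $T$ be the first time that $|\delta_t|>H$. For every $N$,*
$$\Pr[T\le N]=O(\ell|\delta_0|/H),\qquad \mathbb E\sum_{t<\min(T,N)}d_t=O\big(D\ell^2(\sqrt H+H/\sqrt J)\,|\delta_0|\big).$$

*Proof of Lemma 3.3 from Lemma 3.5.* Continue the runs indefinitely with fresh step functions. Write the sequences as $P\alpha Z$ and $P\alpha' Z$, where $|\alpha|,|\alpha'|\le1$. The pointers coincide up to the first round $t_1$ whose window extends beyond $P$, and $d_t=0$ for $t<t_1$.

Let $\eta_t$ be the absolute difference of the two pointers. Then $d_t\le2\eta_t+2$, and Claim 3.4 gives $\mathbb E[\eta_{t+1}\mid\text{past}]=O(\eta_t+1)$. So $\eta_t$ and $d_t$ have expectation $O(1)$ at times $t_1,\dots,t_1+3$.

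Since $3(L-J)>W+1$, at time $t_1+3$ both pointers stand on anchors of $Z$. From then on they perform a chase with $\mathbb E|\delta_0|=O(1)$, and Lemma 3.5 applies. □

We now analyze the chase. The *type* of a move includes its parameter $R$ or $h$.

**Observation 3.6.** *Condition on the past and on the type of the move in round $t$.*

1. *The mean of $\delta^*_t$ is $\delta_t$.*
2. *Given also $\varphi$ and $U$, the mean of $\delta_{t+1}$ is $\delta_t^*$. Moreover, $\delta_{t+1}\ge0$ if $\delta^*_t\ge0$, and $\delta_{t+1}\le0$ if $\delta_t^*\le0$.*
3. *For a jump, $|\delta_t^*-\delta_t|<J$. For every other type, $|\delta^*_t-\delta_t|\le|\delta_t|$.*

*Proof.* For each type, $\mathbb E\varphi(u)$ does not depend on $u$. This gives Item 1. Item 2 holds because rounding in $Z$ is monotone and preserves the mean.

For Item 3, slide the window by one position. A smooth move loses one summand and gains one, so $\varphi$ changes by at most $1$. For a landmark move, every marked word that starts within $L/8$ of $\tau$ lies inside the window. Hence $g(Z[a,a+W))$ is the capped distance from $a+\tau$ to the landmarks of $Z$, and again $\varphi$ changes by at most $1$. The other two types are immediate. □

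In particular, $\delta_t$ is a martingale. Call a round *risky* if it is active, $|\delta_t|\le J$, and its move is a jump. In all other rounds the offset cannot cross zero, so $|\delta_t|$ is preserved in expectation.

Lemma 3.5 rests on two claims.

**Claim 3.7.** *If two windows $u,v$ are at edit distance $d\ge1$, then for some allowed $R$ the smooth move with parameter $R$ satisfies $\mathbb E(\varphi(u)-\varphi(v))^2=\Omega(d^2/D^2)$.*

**Claim 3.8.** *The expected number of active rounds $t<N$ with $|\delta_t|\le J$ is $O(\ell^2|\delta_0|)$.*

*Proof of Lemma 3.5.* A risky round increases $|\delta_t|$ by at most $J$ in expectation. By Claim 3.8,
$$\mathbb E|\delta_N|\le|\delta_0|+qJ\cdot O(\ell^2|\delta_0|)=O(\ell|\delta_0|).\tag{1}$$
Doob's maximal inequality gives the bound on $\Pr[T\le N]$.

Let $\Phi(z)=z^2/(4H)$ for $|z|\le2H$, and $\Phi(z)=|z|-H$ otherwise. This function is convex, and $0\le\Phi(z)\le|z|$. By Jensen's inequality, neither a move of any type nor the rounding decreases its expectation. By (1), its total expected increase is $O(\ell|\delta_0|)$.

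For $t<T$, a smooth move keeps $|\delta_t^*|\le2H$, where $\Phi$ is quadratic. The type given by Claim 3.7 is chosen with probability $\Omega(1/\ell)$. So the round increases $\Phi$ by $\Omega(d_t^2/(D^2\ell H))$ in expectation, and
$$\mathbb E\sum_{t<\min(T,N)}d_t^2=O(D^2\ell^2H|\delta_0|).\tag{2}$$

If $H\ge J$, a jump also keeps $|\delta_t^*|\le2H$. In an active round, $\delta_t^*-\delta_t$ then has variance $(J^2-1)/6$. So each active round before $T$ increases $\Phi$ by $\Omega(qJ^2/H)$ in expectation. If $H<J$, we use Claim 3.8 directly. In both cases
$$\mathbb E\,\#\{t<\min(T,N):d_t>0\}=O\big(\ell^2(1+H/J)|\delta_0|\big).\tag{3}$$
The lemma follows from (2), (3) and the Cauchy–Schwarz inequality. □

*Proof of Claim 3.7.* If $d<5D$, take $R=1$. The two hash bits differ with probability at least $(1-e^{-d/D})/2=\Omega(d/D)$, which suffices.

Otherwise let $R$ be the largest power of two not exceeding $d/(5D)$. It is allowed because $d\le2L$ and $D\ge2^{11}$. Two hashed substrings from the same window are at edit distance at most $2R$, so their bits have covariance at least $e^{-2}/4$. Two from different windows are at edit distance at least $d-2R\ge3DR$, so their bits have covariance at most $e^{-3}/4$. Therefore
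$$\mathbb E(\varphi(u)-\varphi(v))^2\ge R^2(e^{-2}-e^{-3})/2=\Omega(d^2/D^2).\qquad\square$$

*Proof of Claim 3.8.* Assume $\delta_0\ne0$, and consider only rounds $t<N$. Put $B=J/2^{10}$ and $B'=(1-2^{-14})B$. Let $\nu_1$ and $\nu_2$ be the expected numbers of active rounds with $|\delta_t|\le B'$ and with $B'<|\delta_t|\le J$, respectively.

Call round $t$ *good* if $0<|\delta_t|\le B$ and $Z$ has a break in $[a_t+0.4L,\ a_t+1.6L]$. Let $\nu_g$ be the expected number of good rounds.

**Step 1: a good round may end the chase.** Fix a good round and a break $z$ as in the definition. Write $\delta=|\delta_t|$ and $a=\min(a_t,b_t)$. Consider the landmark move with $4\delta\le h<8\delta$, and put $I=[a+\tau,a+\tau+\delta]$.

The $J$ words of length $4J$ that start in $(z-J,z]$ all contain $Z[z,z+3J)$, so none has a period at most $J$. They are distinct, because equality of two of them would give such a period. By pairwise independence, one of them is marked with probability at least $1-\binom J2/J^2\ge1/2$. Independently, $|a+\tau-z|\le L/16$ with probability at least $1/12$. When both events occur, the distance to the landmarks is below $L/8$ throughout $I$.

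This distance is then linear on $I$ with slope $\pm1$, unless the interior of $I$ contains a landmark from $[a,a+W)$ or the midpoint of two consecutive such landmarks. The expected number of these points is at most $4L/J$. Each is interior to $I$ with probability at most $\delta/(1.5L)$ over $\tau$. The exception thus has probability at most $8\delta/(3J)\le1/48$.

So with probability at least $1/48$, the two values of $g$ differ by exactly $\delta$. For at least a quarter of the values of $\theta$, the move of the leading pointer is then smaller by exactly $\delta$. Altogether,
$$\Pr[\text{the move is a landmark move and }\delta_{t+1}=0]\ge\frac1{192\,\ell h}\ge\frac1{1536\,\ell\delta}.\tag{4}$$

**Step 2: a potential.** Let $\psi(z)=z(1+\ln(B/z))$ on $(0,B]$, with $\psi(0)=0$ and $\psi(z)=B$ for $z\ge B$. This function is concave, with $\psi''(z)=-1/z$ on $(0,B)$. Integrating $\psi'(z)=\ln(B/z)$ gives
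$$\psi(B/2)\le B-B/8,\qquad \psi(B')\ge B-2^{-28}B.$$
Put $A=2^{39}$ and $\Psi(\delta)=|\delta|+A\psi(|\delta|)$. Then $\Psi(\delta_0)=O(\ell|\delta_0|)$. For $z>0$ and $z'\ge0$ define
$$\Gamma(z,z')=\psi(z)+\psi'(z)(z'-z)-\psi(z')\ge0.$$

A non-risky round with $\delta_t\ne0$ preserves the mean of $|\delta_t|$. Hence it changes $\Psi$ by $-A\,\mathbb E\,\Gamma(|\delta_t|,|\delta_{t+1}|)$ in expectation. Let $\bar\Gamma$ be the expected sum of $\Gamma(|\delta_t|,|\delta_{t+1}|)$ over these rounds.

In a risky round the rounding does not increase $\mathbb E\Psi$, since $\Psi$ is concave on each half-line. If $|\delta_t|\le B'$, the jump increases $\Psi$ by at most $J+AB\le2AJ$.

Suppose instead that $B'<|\delta_t|\le J$. For each integer $m\in[|\delta_t|-B/2,\ |\delta_t|-B/4]$, the jump moves the offset by $m$ towards zero with probability $(J-m)/J^2\ge B/(4J^2)$. So $|\delta_t^*|\le B/2$ with probability at least $2^{-24}$. The expected change of $\Psi$ is then at most
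$$J+A\left(2^{-28}B-2^{-24}B/8\right)=-J.$$

Summing over all rounds and using $\Psi\ge0$, we obtain
$$A\bar\Gamma+qJ\nu_2\le\Psi(\delta_0)+2AqJ\nu_1.\tag{5}$$

**Step 3: charging the active rounds.** We have $\Gamma(z,0)=z$ for $z\le B$. So (4) gives $\nu_g\le1536\,\ell\,\bar\Gamma$.

Call round $t$ a *crossing* if one of $|\delta_t|,|\delta_{t+1}|$ is at most $B'$ and the other exceeds $B$. Since $\psi''\le-1/B$ on $(B',B)$, a non-risky crossing has $\Gamma\ge(B-B')^2/(2B)\ge1$. The expected number of crossings is therefore at most $\bar\Gamma+q(\nu_1+\nu_2)$.

Now take an active round $t$ with $|\delta_t|\le B'$. By discarding at most three such rounds, we may assume that $0<t<N-1$ and $\delta_{t+1}\ne0$. By Observation 2.3 there is a break in $[a_t-J,a_t+2L]$. All steps lie in $[0.999L,1.001L]$, so this break lies in $[a_{t'}+0.4L,\ a_{t'}+1.6L]$ for some $t'\in\{t-1,t,t+1\}$. Also $\delta_{t'}\ne0$.

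If $|\delta_{t'}|\le B$, charge $t$ to the good round $t'$. Otherwise charge it to the crossing between times $t$ and $t'$. A good round is charged at most three times and a crossing at most once. Hence
$$\nu_1\le2^{13}\ell\,\bar\Gamma+q(\nu_1+\nu_2)+3.$$
Substituting (5) and $qJ=2^{-16}/\ell$ yields
$$\left(\frac34-q\right)\nu_1+\left(\frac1{8A}-q\right)\nu_2\le\frac{2^{13}\ell\,\Psi(\delta_0)}A+3.$$
For large $J$, both coefficients on the left are bounded below by a positive constant. Thus $\nu_1+\nu_2=O(\ell^2|\delta_0|)$. □

It remains to construct the code.

*Proof of Lemma 3.1.* Put $s_*=\lceil M/\ell^2\rceil$. A preliminary codeword consists of independent hash bits. Its *head* has $m=\lceil2.97M\rceil$ bits of scale $s_*$. Its *tail* has $c_0\ell s$ bits of scale $s$ for each power of two $s\le10s_*$, where $c_0$ is a large constant. The tail has length $O(M/\ell)$, so the length bound holds. Proposition 2.2 gives Item 2 for this preliminary code.

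Call $u$ *bad* if Item 1 fails for $u$ and some $v$. We show that each $u$ is bad with probability at most $1/M$.

Let $V$ be the volume of a Hamming ball of radius $M/2$ in $\{0,1\}^m$. The binary entropy of $1/5.94$ is below $0.654$, so $V\le2^{m-1.02M}$. If $\Delta_e(u,v)\ge10s_*$, the two heads are within distance $M/2$ with probability at most
$$V\left(\frac{1+e^{-10}}2\right)^m\le2^{-1.01M}.$$
There are at most $2^M$ such strings $v$.

For any other $v\ne u$, take the power of two $s$ with $s\le\Delta_e(u,v)<2s$. Each tail bit of scale $s$ differs with probability at least $0.3$. By the Chernoff bound, fewer than $s$ of them differ with probability at most $M^{-5s}$. For each $s$ there are at most $(9M)^{2s}\le M^{3s}$ such strings $v$. A union bound proves the assertion.

Now process the bad strings one at a time. Replace the head of each by a word at distance more than $M/2$ from the current heads of all other strings. Such a word exists because $2^MV<2^m$. Afterwards Item 1 holds for every pair. The replacements add only $O(1)$ to the expected distance of two distinct codewords, so Item 2 still holds. □

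This completes the proof of Theorem 3.2.

## 4 Reducing the randomness

*Proof of Theorem 1.1.* Let $J$ be the largest power of two with $1000J^2\le S$, and let $\lambda$ be a sufficiently large integer of order $D^2\ell^5$. Then Theorem 3.2 gives the required inequalities.

We shorten the seed by Newman's argument [New91]. Draw $O(n)$ independent copies of the randomness of Algorithm 1, their number being a power of two. Apply the Chernoff bound and a union bound over the $4^n$ input pairs. For some outcome, every pair satisfies Property 3 for at least $99\%$ of the copies. Fix this outcome and let the seed select a copy.

For each copy, tabulate $C$, its inverse and all the step functions. The table has size $n^{O(1)}2^{O(S)}$. The algorithm stores one window, the seed and $O(1)$ counters, and pads its output with zeros to length $3n$. Decoding works in the same space. □

*Proof of Theorem 1.3.* We first implement a round uniformly in space $\mathrm{poly}(J)+O(\log n)$.

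*Hash bits.* Use the randomized map of Proposition 2.1 for each length $m\le W$, with $\eta=4^{-W}/(1000W)$, and store its $\mathrm{poly}(J)$ coins. With probability at least $0.999$ it is correct on all pairs of all these lengths.

Subtract the image of $0^m$, clamp the coordinates to $[-DW,DW]$, round them to a fine inverse-polynomial grid, and write them in unary. When the map is correct, this changes $D$ by only a constant factor. The metric $\rho$ becomes a multiple of a Hamming distance on $\mathrm{poly}(J)$ computable bits. A hash bit is then specified by a subset of these bits and one more bit.

*Step functions.* The pairwise independent functions have descriptions of $O(W)$ bits. Sample $\omega$ and all non-dyadic distributions to precision $n^{-3}$. For $J\le\log n$, this changes the distribution of the whole run by $o(1)$ in total variation.

*The code.* Keep the preliminary codeword of Lemma 3.1 and append one more field. If $u$ is not bad, the field is all zeros. Otherwise it is the encoding of $1u$ under an explicit linear code of length $O(M)$ and distance at least $M$ [Jus72]. Badness is tested by enumerating all $v$ in space $\mathrm{poly}(J)$. Item 1 of the lemma holds for every outcome, and Item 2 holds when the stored coins are correct. The total output length is $O(n)$.

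Now take $J=\Theta(\log^{2c}n)$, with $c$ so small that the space is $O(\log n)$. Given $x$, $y$ and a threshold, a log-space polynomial-time test can simulate both runs round by round and compare their Hamming distance with the threshold. This test reads its random bits once, in order.

Nisan's generator [Nis90] fools such tests with error $1/n$ using a seed of $O(\log^2n)$ bits, and each of its output bits is computable from the seed in log-space. The upper bound therefore survives with probability at least $2/3$. The lower bound holds for every seed. □

## 5 Small edit distances

To prove Theorem 1.2 we run two embeddings in the same pass. One is $F$, with $J$ and $\lambda$ as in the proof of Theorem 1.1. The other is the basic embedding $F_0$ of [CGK15, Theorem 3.1].

Let $k\ge1$, and let $h$ and $h_0$ be the Hamming distances produced by $F$ and $F_0$. Each of the following holds with probability at least $0.99$, and we condition on both:
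$$k/2\le h\le\beta:=\lambda\left(k^{3/2}+k^2/S^{1/4}\right),\qquad k/2\le h_0\le O(k^2).$$
Put $Q=1000\lambda^4$ and $K=10^9Q$. For large $n$ we have $\lambda\le S^{1/4}$ and $K^2=o(S)$. The output has two parts.

**The first part.** Split the output of $F$ into groups of $Q$ bits, padding the last group. Pick one random position in each group, and write its bit $1.002Q$ times. The number of differing picked bits is a sum of independent indicators with mean $h/Q$. Let $h_1$ be the Hamming distance in this part. Each statement below holds with probability at least $0.99$.

- By Markov's inequality, $h_1\le101h$.
- If $k\le\lambda^2$, then $h_1=0$, because $h\le2\lambda^4$.
- If $k\ge K$, then $h_1\ge h\ge k/2$, by Chebyshev's inequality.

**The second part.** Assign the output positions of $F_0$ independently and uniformly to $300K^2$ bins. Maintain the parity of each bin, and write these parities at the end. The Hamming distance $h_2$ in this part is at most $\min(h_0,300K^2)$.

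With probability at least $0.99$ we also have $h_2\ge m:=\min(h_0,K)$. To see this, place all but $m$ of the differing positions. If at least $2K$ bins have received an odd number of them, then at least $K$ bins remain odd. Otherwise the last $m$ positions fall into distinct even bins, except with probability at most $K\cdot3K/(300K^2)=0.01$.

*Proof of Theorem 1.2.* With probability at least $0.9$, all the events above occur. The lower bound $h_1+h_2\ge k/2$ comes from the first part if $k\ge K$, and from the second part otherwise.

For the upper bound, $h_1+h_2=O(\beta+\lambda^8)$. Moreover $h_2=O(k^2)$. Either $k\le\lambda^2$ and $h_1=0$, or $k>\lambda^2$ and $h_1\le101\beta\le202k^2$. Thus both terms of the minimum bound $h_1+h_2$.

The output has length at most $1.002\cdot2.99n+o(n)\le3n$, and the space is $O(S)$. The sampling argument of Section 4 reduces the seed to $O(\log n)$ bits. □
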